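# Near-Optimal Transfer To Unseen Markov Decision Processes In Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that has solved many Markov decision processes (MDPs) expects its next task to resemble one of them, but not to repeat it. We describe such knowledge by $N$ convex sets of MDPs, each with its own benchmark value and regret budget. We give a polynomial-time algorithm, Test-Transfer, that meets every vector of budgets which any learner can meet, up to a factor $O(H\log^4(NT))$. Here $H$ is the episode length, $T$ is the number of episodes, and budgets are at least $\sqrt T$. The factor does not depend on the numbers of states and actions or on the sizes of the sets. The sets may be rectangular in rewards and transitions, or arbitrary polytopes of rewards under shared dynamics. The competing learner need only handle fixed MDPs, while our guarantee survives adversarial drift within a set. It follows that the guarantee of the best set of source policies can be attained efficiently up to this factor, although that set is NP-hard even to approximate. We also determine the minimax regret of finite robust decision problems up to logarithmic factors and the $\sqrt T$ floor, closing a polynomial gap in the bounds of Appel and Kosoy.

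## 1 Introduction

Transfer in reinforcement learning rests on the expectation that a new task will be similar to an old one. A patrolling agent, for instance, may have met hundreds of intruders. The next will probably behave much like one of them, but may differ slightly at every location and may adapt to the patrol. The agent must decide how much reward to spend on finding out which experience applies.

Mahmud, Hawasly, Rosman and Ramamoorthy (2013) approached this by compression. They cluster the previous MDPs, keep one policy per cluster, and run a bandit algorithm on those policies. With $c$ clusters of radius $\epsilon$, and returns scaled to $[0,1]$, the loss per episode is about $g(c)+\epsilon+O(K)$, where
$$g(c)=2.63\sqrt{(c+1)\ln(c+1)/T}$$
and $K$ is the distance from the new task to a previous one. They conjectured that optimizing the clustering is hard, and used stochastic search for it.

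Two questions remain. Is the hardness a feature of transfer, or only of clustering? And how far is this scheme from the best use of the agent's experience? It can be very far, because a bandit over source policies never takes an unrewarding action that identifies the task.

We answer both by competing with all learners, efficient or not. Each previous task, or cluster of tasks, is replaced by a convex set of MDPs called a *cell*. Before each episode, our algorithm computes a policy together with one statistical test per cell. The episode must then yield either reward or evidence against the cells. When no such plan exists, convex duality produces an MDP which shows that no learner can meet the budgets.

The main difficulty is that cells make conflicting demands. A cell that promises a high value calls for early exploration, which a cell with a small budget may be unable to afford. We resolve this by sorting the cells into $O(\log^2T)$ groups, on a scale centred at the reward currently being earned, and giving every group the same weight in the search for evidence.

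### 1.1 Related Work

Fernández and Veloso (2006) and Azar, Lazaric and Brunskill (2013) study the reuse of a given set of policies. Lutz et al. (2026) and Engelen et al. (2026) study the construction of small policy sets for uncertain MDPs and its complexity. Mutti and Tamar (2024) obtain logarithmic regret under separation assumptions when the new task belongs to a known finite set.

For a finite model class, the decision-estimation coefficient (DEC) nearly characterizes minimax regret (Foster et al., 2021; Foster, Golowich and Han, 2023). Discretizing our cells would bring back a polynomial dependence on the numbers of states and actions. Exploration by optimization (Lattimore and György, 2021) avoids such discretization, and Chen and Rakhlin (2025) and Liu, Wei and Zimmert (2025) develop DEC bounds for convex sets of models. These general methods optimize over distributions on all policies, and they concern one worst-case number. Lattimore (2015) characterized the achievable regret *vectors* for unstructured bandits.

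The closest work is Appel and Kosoy (2025), whose hypotheses are convex sets from which nature chooses adversarially. They do not address running time, and their bounds differ polynomially: where their upper bound is $T^{3/4}$, their lower bound is $T^{1/2}$. We take from them the idea of giving each convex hypothesis a wealth that is updated by bets.

Several other ingredients are known. Tests of convex hypotheses go back to Le Cam and Birgé, and rectangular dynamic programming to Iyengar (2005) and Nilim and El Ghaoui (2005). Optimizing the policy jointly with the tests follows exploration by optimization, and reference models and localization by value come from the DEC literature. The new parts are the grouping scheme, the matching lower bound for arbitrary budget vectors, and their combination in a polynomial-time algorithm.

### 1.2 Paper Organization

Section 2 fixes notation, and Section 3 defines the problem and states the main theorem. Section 4 presents and analyzes the algorithm. Section 5 compares it with clustering, Section 6 treats sequences of tasks, and Section 7 concludes. The longer proofs are in Appendix A.

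## 2 Preliminaries

An episode has $H$ steps and starts at $s^\circ$. States and actions are finite, and the state records the step number. Rewards lie in a finite subset of $[0,1/H]$, so the return $Y$ of an episode lies in $[0,1]$. An MDP $M$ assigns to each pair $z=(s,a)$ a distribution $M(z)$ over outcomes $o=(r,s')$. We write $V_M^\pi$ for the value of a policy, $V_M^*$ for the optimal value, and $Pf$ for the mean of $f$ under $P$.

A *learner* plays $T\ge4$ episodes, drawing each action from a distribution determined by the observed history. Thus its policy $\pi_t$ for episode $t$, possibly randomized and history-dependent, is determined by the earlier episodes. Its regret in $M$ is $\mathbb E\sum_t(V_M^*-Y_t)$.

We use a multiple of the triangular discrimination:
$$D(P,Q)=\frac14\sum_o\frac{(P(o)-Q(o))^2}{P(o)+Q(o)}=\max_{\|u\|_\infty\le1/2}\big\{Q(u-u^2)-P(u+u^2)\big\}.\tag{1}$$
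The maximum is attained at $u=(Q-P)/(2(P+Q))$. Also $\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2\le4D(P,Q)$.

The following is a form of the known subadditivity of Hellinger distance (Jayram, 2009). A proof is included in Appendix A.

**Lemma 1.** *Run a learner until a bounded stopping time. Let $I$ be the expectation under $\bar M$ of the sum of $D(M(z),\bar M(z))$ over all steps taken. The laws of the run under $M$ and $\bar M$ are within total variation $12\sqrt I$.*

## 3 The Transfer Problem

### 3.1 Defining The Transfer Problem

The agent is given nonempty cells $\mathcal C_1,\dots,\mathcal C_N$, all of one of two kinds.

* **Rectangular cells.** Here $\mathcal C_k=\prod_z\mathcal C_k(z)$, where each $\mathcal C_k(z)$ is a polytope of outcome distributions. Nature *obeys* cell $k$ if at every step it draws the outcome from some member of $\mathcal C_k(z)$, chosen using the whole history.
* **Reward cells.** The transitions are known and shared, and the reward is independent of the next state given $z$. Each $\mathcal C_k$ is an arbitrary polytope of tables of reward distributions. Nature obeys cell $k$ if it chooses a member of $\mathcal C_k$ before each episode, again using the history.

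Polytopes are given by rational linear inequalities, possibly with auxiliary variables. Each cell has a benchmark $v_k\in[0,1]$ and a budget $R_k\in[\sqrt T,T]$.

**Definition 2 (Achievable budgets).** *The budget that a learner $\mathfrak L$ needs on cell $k$ is*
$$B_k(\mathfrak L)=\sup_{M\in\mathcal C_k}\ \sup_{\tau}\ \mathbb E_M\sum_{t\le\tau}(v_k-Y_t),$$
*where $M$ is held fixed and $\tau\le T$ ranges over stopping times of the observed episodes. The budgets are achievable if some learner has $B_k(\mathfrak L)\le R_k$ for every $k$.*

This requirement is weak, since each of the usual guarantees implies it.

* **(R1)** If $v_k\le V_M^*$ throughout the cell, then $B_k$ is at most the largest regret in the cell. Indeed, every episode has nonnegative conditional regret.
* **(R2)** Suppose each $M\in\mathcal C_k$ gives value at least $v_k-\epsilon$ to one of $c$ fixed policies. EXP3 has regret at most $Tg(c)$ to the best of these policies (Auer et al., 2002, Corollary 3.2). By the same reasoning, it has $B_k\le T(g(c)+\epsilon)$.
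* **(R3)** If $v_k=\min_{M\in\mathcal C_k}V_M^*$, then $B_k$ is at most the supremum of $\mathbb E\sum_{t\le T}(v_k-Y_t)$ over natures obeying the cell. Indeed, nature can switch to the minimizing MDP after time $\tau$.

### 3.2 The Main Result

**Theorem 3.** *There are $G=O(\log^2T)$ and $\Lambda=O(H\log^3T\,\log(NT))$ for which the following holds. Test-Transfer runs in time polynomial in $T$ and the description of the cells. It either plays all $T$ episodes or halts early.*

*(a) If nature obeys cell $k$, then with probability at least $1-1/T$,*
$$\sum_{t\le m}(v_k-Y_t)\le\Lambda R_k\qquad\text{for every $m$ up to the end of the run.}$$

*(b) If it halts, it outputs a vector $q$, a sum of at most $G$ probability vectors on $[N]$ with disjoint supports, such that*
$$\sum_{k:\,B_k(\mathfrak L)>R_k}q_k>\frac12\qquad\text{for every learner }\mathfrak L.$$

*In particular, it never halts when the budgets are achievable.*

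So a guarantee that holds in expectation, for fixed MDPs and with unlimited computation, can be obtained with high probability, against an adaptive nature and in polynomial time. The total price is the factor $\Lambda$.

## 4 Transfer By Testing

### 4.1 Planning One Episode

Fix a reward weight $0<\eta\le1/\sqrt{2T}$ and cell weights $q_k\ge0$ with $\sum_kq_k\le G$.

**Definition 4.** *A plan of value $U$ is a policy together with functions $\ell_k$ of the trajectory, with $|\ell_k|\le2H$, such that:*

* **(P1)** *$\mathbb E\,\ell_k^2\le-4H\,\mathbb E\,\ell_k$ whenever nature obeys cell $k$.*
* **(P2)** *$\mathbb E\exp\big((U-\eta Y-\sum_kq_k\ell_k)/(2GH)\big)\le1$ whenever nature obeys some cell.*

We read $\ell_k$ as evidence against cell $k$. By (P1), evidence does not build up against a cell that nature obeys. By (P2), weighted reward and evidence together come to at least about $U$.

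Given a reference MDP $\bar M$ and members $M_k\in\mathcal C_k$, put
$$d_k(\pi)=\mathbb E^\pi_{\bar M}\sum_{h\le H}D\big(M_k(z_h),\bar M(z_h)\big).$$

**Lemma 5.** *In polynomial time one can compute a plan, with value $U$, for which there exist $\bar M$ and $M_k\in\mathcal C_k$ satisfying*
$$\eta V^\pi_{\bar M}+\sum_kq_kd_k(\pi)\le U+\frac1T\qquad\text{for every policy }\pi.$$

The proof is in Appendix A. The reference MDP is used only in the analysis.

### 4.2 The Test-Transfer Algorithm

Round the budgets up to powers of two. This only strengthens Theorem 3(b), and it costs a factor of two in part (a).

Divide time into epochs $e=0,1,\dots$ of $2^e$ episodes. At the start of an epoch, let $\bar y$ be the mean return of the preceding epoch, with $\bar y=0$ for $e=0$. Round each $v_k$ down to the set
$$\{0,\bar y\}\cup\big\{\bar y\pm(5/4)^i/T:\ 0\le i\le\lceil\log_{5/4}T\rceil\big\}.$$
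A *group* $\theta$ consists of the cells with the same rounded benchmark $v_\theta$ and the same budget $R_\theta$. Let $G=O(\log^2T)$ bound the number of groups. For $k\in\theta$,
$$0\le v_k-v_\theta\le|v_k-\bar y|/4+1/T.\tag{2}$$

Set $C=10^8$ and $\delta=T^{-3}$.

**Algorithm 1: one epoch of Test-Transfer.** Make all groups active, and set $w_k=1$ and $\lambda_\theta=1$. Write $W_\theta=\sum_{k\in\theta}w_k$. Sums over $\theta$ range over the active groups. In each episode:

1. Set $q_k=w_k/W_\theta$ for $k$ in an active group $\theta$, and $q_k=0$ otherwise.
2. Set $\mu_\theta=\lambda_\theta/(CR_\theta\sum_{\theta'}\lambda_{\theta'})$ and $\eta=\sum_\theta\mu_\theta$.
3. Compute the plan of Lemma 5. If $U<\sum_\theta\mu_\theta v_\theta-2/T$, halt and output $q$.
4. Play the plan's policy, and observe $Y$ and the $\ell_k$.
5. Multiply $w_k$ by $1-\ell_k/(8H)$, and $\lambda_\theta$ by $1+(v_\theta-Y)/R_\theta$.
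6. Deactivate every group with $W_\theta<\delta$.

If no group is active, play arbitrarily until the epoch ends.

The normalization in step 1 is within groups. An unlikely group therefore keeps its full claim on exploration until it is refuted.

### 4.3 Analysis of Test-Transfer

Theorem 3(a) is a potential argument, given in Appendix A. Part (b) rests on the following object.

**Definition 6.** *An obstruction consists of disjoint groups $\theta$ of cells, with $0\le v_\theta\le\min_{k\in\theta}v_k$ and $R_\theta\ge\sqrt T$; weights $q_k\ge0$ summing to one in each group; numbers $\mu_\theta\ge0$ with $\sum_\theta\mu_\theta R_\theta=1/C$; and MDPs $\bar M$ and $M_k\in\mathcal C_k$, such that*
$$\sum_\theta\mu_\theta\big(v_\theta-V^\pi_{\bar M}\big)>\frac1T+\sum_kq_kd_k(\pi)\qquad\text{for every policy }\pi.\tag{3}$$

In an obstruction, neither time nor information can be had without falling behind the benchmarks.

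**Lemma 7.** *Given an obstruction and any learner $\mathfrak L$, there is a group $\theta$ in which the cells with $B_k(\mathfrak L)>R_\theta$ have $q$-weight greater than $1/2$.*

The proof is in Appendix A. When the algorithm halts, step 3 and Lemma 5 give (3). Lemma 7 then proves Theorem 3(b).

### 4.4 The Minimax Regret of Robust Decision Making

Rectangular cells with $H=1$ are the finite case of the framework of Appel and Kosoy (2025). An action may stand for a whole policy, and an outcome for a trajectory. Their benchmark is $v_k=\max_a\min_{P\in\mathcal C_k(a)}Pr$, which equals $\min_{M\in\mathcal C_k}V_M^*$. Let $\mathrm{Reg}^*$ be the minimax value of $\mathbb E\sum_t(v_k-Y_t)$, over all $k$ and all natures obeying cell $k$.

Let $\Gamma$ be the least $\gamma\ge\sqrt T$ with the following property. For every $\bar M$, every $v\in[0,1]$ and every distribution $q$ on $\{k:v_k\ge v\}$, some action $a$ satisfies
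$$v-V^a_{\bar M}\le\gamma\Big(\frac1T+\sum_kq_k\min_{P\in\mathcal C_k(a)}D(P,\bar M(a))\Big).$$
Note that $\Gamma\le T$.

**Theorem 8.** $\ \Gamma/C\le\max\{\mathrm{Reg}^*,\sqrt T\}\le O(\log^3T\,\log(NT))\,\Gamma$.

*Proof.* Suppose $\max\{\mathrm{Reg}^*,\sqrt T\}<R<\Gamma/C$. The property fails at $\gamma=CR$, which gives an obstruction with one group of budget $R$. Lemma 7 then contradicts (R3).

For the upper bound, run Test-Transfer with all budgets equal to $\Gamma$. Suppose it halts, and let $\theta$ be the active group with the largest $v_\theta$. Inequality (3) gives
$$v_\theta-V^a_{\bar M}>CR_\theta\Big(\frac1T+\sum_{k\in\theta}q_kd_k(a)\Big)$$
for all $a$, contradicting the definition of $\Gamma$. So it never halts, and Theorem 3(a) applies. ∎

The theorem needs no regularity assumption and has no dependence on the number of actions.

## 5 Transfer Without Clustering

### 5.1 Hardness of Finding the Source Policies

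Let $M_1,\dots,M_N$ now denote the previous tasks, with optimal policies $\pi_1^*,\dots,\pi_N^*$. Mahmud et al. (2013) define $d_V(M_i,M_j)$ as the larger of the two losses incurred by exchanging optimal policies. The radius of a cluster $A$ is $\min_{M\in A}\max_{M'\in A}d_V(M,M')$. Their *cost* of a partition into $c$ clusters is $g(c)+\bar\epsilon$, where $\bar\epsilon$ is the mean radius weighted by cluster size.

More generally, call a set of Markov policies an *$\epsilon$-net* if it contains an $\epsilon$-optimal policy for every $M_k$.

**Theorem 9.** *(a) Minimizing the cost of a clustering is NP-hard. (b) For every fixed $\xi>0$, it is NP-hard to minimize $g(c)+\epsilon$ over $\epsilon$-nets of size $c$ to within a factor $N^{1/2-\xi}$, even when $H=2$.*

Part (a) confirms the conjecture of Mahmud et al. Both reductions are short and appear in Appendix A.

### 5.2 Matching the Best Source Set

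Let $\mathrm{dist}(M,M')$ be $H$ times the maximum over $z$ of the absolute difference in mean reward plus the total variation between next-state distributions. Backward induction gives $|V^\pi_M-V^\pi_{M'}|\le\mathrm{dist}(M,M')$ for Markov $\pi$.

**Corollary 10.** *A polynomial-time learner, given only $M_1,\dots,M_N$ and $T$, has regret at most*
$$6T\big(\Lambda g(c)+\epsilon\big)+3KT+O(\log T),\qquad K=\min_k\mathrm{dist}(M,M_k),$$
*in every MDP $M$, simultaneously for every $\epsilon$-net of size $c$.*

*Proof.* Use the rectangular cells $\{M:\mathrm{dist}(M,M_k)\le\kappa\}$ for all $k$ and all $\kappa=2^i/T\le2$. Work in stages $j=0,1,\dots$, moving on whenever Test-Transfer halts. Stage $j$ uses the common budget $R^{(j)}=\min\{2^j\sqrt T,T\}$ and the benchmarks $(V^*_{M_k}-\kappa-\Lambda R^{(j)}/T)_+$.

By (R2), a stage is achievable once $R^{(j)}\ge\max\{Tg(c),\epsilon T/\Lambda\}$. Budget $T$ is always achievable. So the last budget $R$ used is at most twice this maximum.

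We may assume $K\le1$. Then $M$ lies in a cell around its nearest previous task with $\kappa\le2K+1/T$. That cell's benchmark is always within $3K+(\Lambda R+1)/T$ of $V_M^*$. By Theorem 3(a), the expected shortfalls of the stages sum to at most $2\Lambda R+O(\log T)$. If the last budget was capped at $T$, the claimed bound is trivial. ∎

Thus the learner attains the guarantee of the best source set, up to $\Lambda$, without finding that set.

### 5.3 Tasks That Are Similar Only in Policy

The motivation for $d_V$ is that tasks with very different rewards may share good policies. Reward cells express this directly. By linear programming duality, the rewards for which $\pi_k^*$ is $\epsilon$-optimal form a polytope with a description of polynomial size. For such cells we can compete with the optimal value of the actual task.

**Corollary 11.** *Let $\mathcal C_1,\dots,\mathcal C_N$ be reward cells, and let a given list $\Pi$ of Markov policies contain an $\epsilon$-optimal policy for each of their members. Suppose some learner has regret at most $R_k$ throughout $\mathcal C_k$, for every $k$. Then, given these budgets, a polynomial-time learner has regret at most*
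$$O\big(H\log^3T\,\log(N|\Pi|T)\big)R_k+\epsilon T$$
*throughout $\mathcal C_k$, for every $k$.*

*Proof.* Use the nonempty cells $\{M\in\mathcal C_k:V_M^\pi\ge v\}$, for $\pi\in\Pi$ and $v\in\{0,1/T,\dots,1\}$, with benchmark $v$ and budget $R_k$. These budgets are achievable by (R1). Every $M\in\mathcal C_k$ lies in such a cell with $v\ge V_M^*-\epsilon-1/T$. Apply Theorem 3. ∎

For bandits, take $\Pi$ to be all arms and $\epsilon=0$. One cell may then contain every bandit problem, and its budget limits negative transfer. The corollary attains every achievable trade-off between that limit and the gains on familiar tasks, up to logarithmic factors and the $\sqrt T$ floor.

## 6 The Continual Transfer Algorithm

Over a sequence of tasks, the output of Theorem 3(b) lets the agent learn its budgets. Suppose each task draws a cell independently from a known distribution $p$, after which nature obeys that cell in any way it likes. No MDP need ever recur. Let $\mathrm{OPT}=\inf_{\mathfrak L}\sum_kp_kB_k(\mathfrak L)$.

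**Theorem 12.** *There is a polynomial-time algorithm whose expected shortfall $\sum_t(v_k-Y_t)$, averaged over $n$ tasks, is at most*
$$O(G\Lambda)\big(\mathrm{OPT}+\sqrt T\big)+O(NT\log^4T)/n.$$

The algorithm keeps fractional budgets and makes a perceptron update after each halt. Details are in Appendix A.

For example, take $p$ uniform, the cells to be balls of radius $\kappa$ around the previous tasks, and $v_k=(V^*_{M_k}-\kappa)_+$. By (R2), $\mathrm{OPT}/T$ is at most the cost of the best clustering. The long-run regret per episode is therefore at most $O(G\Lambda)$ times that cost, plus $2\kappa$.

## 7 Conclusion

Choosing source policies is hard, but making nearly optimal use of previous tasks is not. This remains true when the new task is only similar to an old one, whether in its model or, under shared dynamics, in its good policies.

The results are theoretical, and the constants are large. For rectangular cells, the guarantee is relative to the cell's benchmark, so a wide cell gives a weak bound on ordinary regret. We do not know whether the factor $H$ can be removed in polynomial time.

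## Appendix A. Proofs

**Proof of Lemma 1.** Work under $\bar M$. At step $i$, let
$$\zeta_i=\sqrt{M(z_i)(o_i)/\bar M(z_i)(o_i)}-1,\qquad h_i=\sum_o\Big(\sqrt{M(z_i)(o)}-\sqrt{\bar M(z_i)(o)}\Big)^2.$$
Given the past and $z_i$, the variable $\zeta_i$ has mean $-h_i/2$ and second moment at most $h_i$. Also $\mathbb E\sum_ih_i\le4I$.

With $Z=\prod_i(1+\zeta_i)$, the total variation is $\mathbb E(1-Z^2)_+\le2\mathbb E(1-Z)_+$. Let $Z'$ be the same product, frozen when it first exceeds 2. Then $(1-Z)_+\le|Z'-1|$.

The martingale part of $Z'-1$ has second moment at most $16I$, and its drift has expected absolute value at most $4I$. The total variation is thus at most $8\sqrt I+8I$. This proves the claim for $I\le1/4$, and otherwise the claim is trivial. ∎

**Proof of Lemma 5.** *Rectangular cells.* Set $U(s)=0$ at terminal states and work backwards. At a pair $z$, put $f(r,s')=\eta r+U(s')$. Over functions with $\|u_k\|_\infty\le1/2$, maximize
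$$\min_o\Big[f(o)+\sum_kq_k(u_k-u_k^2)(o)\Big]-\sum_kq_k\sigma_k,\qquad\sigma_k=\max_{P\in\mathcal C_k(z)}P(u_k+u_k^2).\tag{4}$$
The objective is concave and Lipschitz, and linear programming evaluates it. It can therefore be maximized to within $1/(HT)$ in polynomial time. Let $U(z)$ be the value reached, let $U(s)=\max_aU(s,a)$, and play greedily. Set $U=U(s^\circ)$ and
$$\ell_k=\sum_h\big(u_k(z_h,o_h)-\sigma_k(z_h)\big).$$
Each summand has absolute value at most $5/4$.

For (P1), suppose the outcome at $z$ has law $P\in\mathcal C_k(z)$. Put $m=\sigma_k-Pu_k$, so that $Pu_k^2\le m\le5/4$. The summand has conditional mean $-m$ and second moment at most $Pu_k^2+m^2\le4m$. Cauchy–Schwarz over the $H$ steps gives (P1).

By (4), every step satisfies
$$\eta r_h+U(s_{h+1})+\sum_kq_k\big(u_k(z_h,o_h)-\sigma_k(z_h)\big)\ge U(s_h).$$
Summing gives $\eta Y+\sum_kq_k\ell_k\ge U$ on every trajectory, which implies (P2).

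By the minimax theorem and (1), the exact maximum of (4) equals
$$\min_{Q,\ P_k\in\mathcal C_k(z)}\Big\{Qf+\sum_kq_kD(P_k,Q)\Big\}.$$
Define $\bar M(z)$ and $M_k(z)$ to be minimizers. Rectangularity gives $M_k\in\mathcal C_k$. The minimum is at most $U(s)+1/(HT)$ for every action at $s$. Summing along an episode in $\bar M$ proves the required inequality for every policy.

*Reward cells.* Let $\nu$ range over the polytope of occupancy measures. Maximize $F=\sum_z\nu(z)b(z)-\sum_kq_k\sigma_k$, where
$$b(z)=\min_r\Big[\eta r+\sum_kq_k(u_k-u_k^2)(z,r)\Big],\qquad\sigma_k=\max_{M\in\mathcal C_k}\sum_z\nu(z)\,M(z)(u_k+u_k^2).$$
In the variables $\nu$ and $y_k=\nu u_k$, constrained by $|y_k|\le\nu/2$, the term $\nu u_k^2=y_k^2/\nu$ is convex and Lipschitz. So $F$ is concave, and we maximize it to within $1/(2T)$. Play a policy with occupancy $\nu$, and set
$$\ell_k=\sum_hu_k(z_h,r_h)-\sigma_k,\qquad U=F-\eta^2.$$

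In any member of $\mathcal C_k$, the number $m=-\mathbb E\ell_k$ satisfies $\mathbb E\sum_hu_k^2\le m\le5H/4$. Hence $\mathbb E\ell_k^2\le Hm+m^2\le4Hm$, which is (P1).

For (P2), put $\xi_h=\eta r_h+\sum_kq_ku_k(z_h,r_h)$ and $\alpha=1/(2GH)$. Since $\xi_h^2\le2\eta^2r_h^2+2G\sum_kq_ku_k^2$, we have
$$\xi_h-\xi_h^2/(2G)\ge b(z_h)-\eta^2r_h^2.$$
Also $|\alpha\sum_h\xi_h|\le1$. The inequality $e^{-x}\le1-x+x^2$ on $[-1,1]$ and Cauchy–Schwarz give
$$\mathbb Ee^{-\alpha\sum_h\xi_h}\le1-\alpha\,\mathbb E\sum_h\Big(\xi_h-\frac{\xi_h^2}{2G}\Big)\le\exp\Big(-\alpha\Big(\sum_z\nu(z)b(z)-\eta^2\Big)\Big).$$
This is (P2), because $\eta Y+\sum_kq_k\ell_k=\sum_h\xi_h-\sum_kq_k\sigma_k$.

Finally, $F$ is the minimum over $(\bar M,M_1,\dots,M_N)$ of a function that is linear in these tables and concave in $(\nu,y)$. By the minimax theorem and (1),
$$\max F=\min_{\bar M,\ M_k\in\mathcal C_k}\ \max_\pi\Big\{\eta V^\pi_{\bar M}+\sum_kq_kd_k(\pi)\Big\}.$$
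The left side is at most $U+\eta^2+1/(2T)\le U+1/T$. ∎

**Proof of Theorem 3(a).** Suppose nature obeys cell $k$. Fix an epoch, and let $\theta$ be the group of $k$. Sums over $t$ below run over any initial segment of the epoch.

*Step 1: two likely events.* We have $1/(1-x)\le1+x+2x^2$ for $|x|\le1/2$. With $x=\ell_k/(8H)$, property (P1) shows that $1/w_k$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ we have $w_k\ge\delta$ throughout, so $\theta$ stays active. By (P2) and Ville's inequality, with probability at least $1-\delta$ every initial segment satisfies
$$\sum_t(U_t-\eta_tY_t)\le\sum_t\sum_jq_{j,t}\ell_{j,t}+2GH\ln(1/\delta).\tag{5}$$
Both events hold in all epochs with probability at least $1-1/T$. Assume that they do.

*Step 2: total evidence is bounded.* While a group $\theta'$ is active, each episode multiplies $W_{\theta'}$ by $1-\sum_{j\in\theta'}q_j\ell_j/(8H)$. This total starts at most $N$, and it is at least $\delta/2$ up to and including deactivation. Taking logarithms and summing over groups gives
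$$\sum_t\sum_jq_{j,t}\ell_{j,t}\le8GH\ln(2N/\delta).\tag{6}$$

*Step 3: one epoch.* Let $\Phi$ be the sum of $\lambda_{\theta'}$ over the active groups. It starts at most $G$, and deactivation only lowers it. An episode multiplies it by
$$1+C\sum_{\theta'}\mu_{\theta'}(v_{\theta'}-Y)\le1+C(U-\eta Y+2/T),$$
because the algorithm did not halt. By (5) and (6), $\ln\Phi=O(GH\log(NT))$.

On the other hand, $|v_\theta-Y_t|/R_\theta\le1/\sqrt T\le1/2$. Using $\ln(1+x)\ge x-x^2$ on this range,
$$\ln\Phi\ge\ln\lambda_\theta\ge\sum_t\frac{v_\theta-Y_t}{R_\theta}-1.$$
Hence $\sum_t(v_\theta-Y_t)\le L$ for some $L=O(GH\log(NT))R_k$.

*Step 4: the rounding errors.* Let $S_e$ be the sum of $v_k-Y_t$ over epoch $e$, with the last epoch cut off at time $m$. Put $S_{-1}=0$. For $e\ge1$ we have $S_{e-1}=2^{e-1}(v_k-\bar y)$. So (2) gives
$$S_e\le L+1+|S_{e-1}|/2,$$
and this also holds for $e=0$. The potential $\Psi_e=\sum_{i\le e}S_i+|S_e|$ therefore satisfies
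$$\Psi_e-\Psi_{e-1}=2(S_e)_+-|S_{e-1}|\le2(L+1).$$
There are at most $1+\log_2T$ epochs, and $\sum_{t\le m}(v_k-Y_t)$ is at most the final potential. ∎

**Proof of Lemma 7.** Put
$$\Delta_\theta=v_\theta-V^*_{\bar M},\qquad\rho(\pi)=V^*_{\bar M}-V^\pi_{\bar M}\ge0,\qquad\eta=\sum_\theta\mu_\theta,\qquad m_\pm=\sum_\theta\mu_\theta(\pm\Delta_\theta)_+.$$
Applying (3) to an optimal policy of $\bar M$ gives $m_+>m_-+1/T$. For a general policy, (3) gives
$$\sum_kq_kd_k(\pi)\le m_++\eta\rho(\pi).\tag{7}$$
Let $\beta=10^{-6}$ and $n=\lceil\beta/m_+\rceil$. Since $1/T<m_+\le\eta\le1/C\le\beta$, we have $n\le T$ and $\beta\le m_+n\le2\beta$.

*Step 1: stop before much is learned.* Let $\tau$ be the smaller of $n$ and the first $t$ with $\eta\sum_{i\le t}\rho(\pi_i)\ge16\beta$. By (7), on every history,
$$\sum_{t\le\tau}\sum_kq_kd_k(\pi_t)\le2\beta+17\beta=19\beta.$$
Call cell $k$ *hidden* if $\mathbb E_{\bar M}\sum_{t\le\tau}d_k(\pi_t)\le40\beta$. By Markov's inequality, the hidden cells have weight greater than $1/2$ in every group. It suffices to derive a contradiction from the assumption that every group $\theta$ contains a hidden cell $k$ with $B_k(\mathfrak L)\le R_\theta$. Fix such a cell in each group.

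*Step 2: move from $\bar M$ to $M_k$.* Let $\tau_k$ be the largest $t\le\tau$ with $\sum_{i\le t}d_k(\pi_i)\le1$. This is a stopping time, because $\pi_{t+1}$ is determined by the first $t$ episodes. Under $\bar M$, it differs from $\tau$ with probability at most $40\beta$. By Lemma 1, any event $E$ determined by time $\tau$ satisfies
$$\Pr\nolimits_{\bar M}(E)\ge\tfrac12\ \Longrightarrow\ \Pr\nolimits_{M_k}(E,\ \tau_k=\tau)\ge\tfrac12-40\beta-12\sqrt{40\beta}\ge\tfrac14.\tag{8}$$

Lemma 1 applied to a single episode gives $V^\pi_{M_k}\le V^\pi_{\bar M}+12\sqrt{d_k(\pi)}$. By Cauchy–Schwarz, these errors sum to at most $12\sqrt T\le12R_\theta$ up to time $\tau_k$. Using $M_k$ and $\tau_k$ in Definition 2, and $v_\theta\le v_k$, we obtain
$$\mathbb E_{M_k}\Big[\Delta_\theta\tau_k+\sum_{t\le\tau_k}\rho(\pi_t)\Big]\le13R_\theta.\tag{9}$$

*Step 3: the learner either waits or pays.* Suppose first that $\Pr_{\bar M}(\tau=n)\ge1/2$. For groups with $\Delta_\theta\ge0$, the integrand in (9) is nonnegative, and (8) makes its mean at least $\Delta_\theta n/4$. Multiplying by $\mu_\theta$ and summing over these groups gives
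$$13/C\ge m_+n/4\ge\beta/4.$$

Otherwise, $\sum_{t\le\tau}\rho(\pi_t)\ge16\beta/\eta$ has probability at least $1/2$ under $\bar M$. By (8), the left side of (9) is at least $4\beta/\eta-n(-\Delta_\theta)_+$ for every group. Multiplying by $\mu_\theta$ and summing over all groups gives
$$13/C\ge4\beta-m_-n\ge2\beta.$$

Both conclusions contradict $C=10^8$. ∎

**Proof of Theorem 9.** (a) We reduce from minimum dominating set on a graph with $N$ vertices, $N$ large. Take $H=1$, $T=N^4$ and $\zeta=N^{-4}$, with one action per vertex. The task $M_i$ pays 1 for action $i$, pays $1-\zeta$ for its neighbours, and pays 0 otherwise. Then $d_V$ is $\zeta$ on edges and 1 on non-edges.

A cluster has radius at most $\zeta$ if one of its members dominates it, and radius 1 otherwise. A cluster of radius 1 makes the cost exceed $1/N$, whereas the partition into singletons costs $g(N)<1/N$. Moreover $g(c+1)-g(c)>\zeta$ for $c<N$. So an optimal clustering is a partition into as few dominated clusters as possible, and their number is the domination number.

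(b) Take a graph with $N$ vertices and $m\ge1$ edges. The first step moves to a uniformly random edge, and the second selects one of its endpoints. The task $M_i$ pays $1/2$ if the selected endpoint is $i$, and nothing otherwise.

For adjacent $i$ and $j$, the losses of any policy in $M_i$ and $M_j$ sum to at least $1/(2m)$. Hence an $\epsilon$-net of size $c$ with $\epsilon<1/(4m)$ yields a proper $c$-colouring. Conversely, a proper $c$-colouring yields a $0$-net of size $c$.

Choose $T$ polynomially large with $g(N)<1/(4m)$. The optimum is then $g(\chi)$, where $\chi$ is the chromatic number. Since $g(c)/g(\chi)\ge\sqrt{(c+1)/(\chi+1)}$ for $c\ge\chi$, the stated approximation would give $\chi$ within a factor $2N^{1-2\xi}$. Approximating $\chi$ within $N^{1-\xi}$ is NP-hard for every fixed $\xi>0$ (Zuckerman, 2007). ∎

**Proof of Theorem 12.** Let $b_0<\dots<b_J$ be the powers of two from the first one at least $\sqrt T$ to the first one at least $T$. These are the possible rounded budgets. For a guess $B\ge\sqrt T$, keep a point of
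$$X_B=\Big\{x\in[0,1]^{[N]\times\{0,\dots,J\}}:\ x_{kJ}=0\ \text{for all }k,\ \ \sum_{k,j}p_kb_jx_{kj}\le2B\Big\}.$$
Let $j(k)$ be the least $j$ with $x_{kj}\le1/(4G)$, and run Test-Transfer on the next task with budgets $R_k=b_{j(k)}$. Then $R_k\le b_0+8G\sum_jb_jx_{kj}$, so $\sum_kp_kR_k\le18GB$.

If the run halts with output $q$, finish the task arbitrarily. Define $a$ by $a_{k,j(k)}=q_k$, with all other entries zero. Replace $x$ by the Euclidean projection of $x+a/(4G)$ onto $X_B$.

Suppose $B>\mathrm{OPT}$, and take a learner with $\sum_kp_kB_k(\mathfrak L)\le B$. The point $x^*_{kj}=\mathbf 1[B_k(\mathfrak L)>b_j]$ lies in $X_B$. Theorem 3(b) gives $\langle a,x^*\rangle>1/2$, while $\langle a,x\rangle\le1/4$ and $\|a\|_2^2\le G$. Each update therefore lowers $\|x-x^*\|_2^2$ by at least $1/(16G)$. So there are at most $16GN(J+1)$ halts with this guess.

Start from $B=\sqrt T$ and double $B$ whenever that number of halts is exceeded. Then $B\le2\max\{\mathrm{OPT},\sqrt T\}$ throughout. There are $O(N\log^4T)$ halts in total, each adding at most $T$ to the shortfall. The budgets for a task are fixed before its cell is drawn, so Theorem 3(a) bounds the rest of its expected shortfall by $18G\Lambda B+1$. ∎
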